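# A Short Convergence Proof, and a Necessary Correction, for the Accelerated Block Proximal Framework with Adaptive Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Min state that the iterates of their accelerated block proximal linear method ABPL⁺ converge under the Kurdyka–Łojasiewicz (KŁ) condition for every momentum bound $\beta_{\max}<1$. As printed, this statement is false: we give a semialgebraic counterexample for every $\beta_{\max}>1/2$. We then give a short proof of a corrected theorem, which keeps their function class, their full momentum range and arbitrary block orders. The correction is one checkable inequality in one branch of the algorithm, and it is implied by the decrease inequality on which their proof relies. The proof needs no subdifferential calculus, no uniformized KŁ inequality and no trapping induction. For the unmodified algorithm, it gives the stated types of rates for the objective values. It also gives convergence of the iterates when $\beta_{\max}<1/2$ and the common step size is small.

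## 1 Introduction

Sparse matrix and tensor factorizations are typical instances of the problem

$$
\min_{x=(x_1,\dots,x_N)} J(x)=H(x)+F(x),\qquad F(x)=\sum_{i=1}^N F_i(x_i),\tag{1}
$$

where $x_i\in\mathbb R^{d_i}$, $H$ is smooth, and each $F_i$ is proper and lower semicontinuous. No convexity is assumed.

Exact minimization over one block is often impractical. The PALM method [2] therefore takes one proximal gradient step in each block. Its analysis follows a pattern developed in [3, 4].

**Property 1.1.**

(i) Each iteration lowers the objective by a multiple of a squared residual.

(ii) The same residual bounds a subgradient.

(iii) The KŁ inequality makes the residuals summable.

The KŁ inequality is local, so step (iii) requires preparation. One approach proves by induction that the iterates become trapped in a single neighborhood [4]. Another studies the set of cluster points and constructs one KŁ inequality valid around all of it [2, Lemmas 5 and 6].

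Momentum interferes with step (i). Methods such as iPALM [5] and BPL [6] restore that step by tying the momentum to the step size. Other methods compare objective values before accepting an extrapolation [7, 8].

ABPL⁺ [1] is a block method of the second kind. Its main theorem [1, Theorem 4.3.1] asserts convergence of the iterates for every $\beta_{\max}<1$. The proof uses the inequality

$$
J(x^{k+1})\le J(x^k)-\rho'\|x^{k+1}-y^k\|^2,\tag{2}
$$

where $\rho'>0$ is a constant and $y^k$ is either the extrapolated point or $x^k$. Inequality (2) can fail in one branch of the algorithm, and the theorem fails with it. **No proof of the literal statement is therefore possible, and we prove a corrected statement.**

Two earlier works are closest to ours. Yang's later method IBPL⁺ [9] makes an inequality of type (2) its acceptance test, and our safeguard is a weaker test of the same kind. The analysis there follows [2], with an induction over the blocks, subdifferential rules, a study of the cluster set and the uniformized KŁ inequality. Bonettini, Ochs, Prato and Rebegoldi [11], extending [10], prove summability of abstract residuals by applying the uniformized inequality at auxiliary points. We take the use of auxiliary points from [7, 11] and the telescoping estimate from [2–4].

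### 1.1 Contributions

(1) We prove the corrected convergence theorem (Theorem 4.4), with two simplifications relative to the proofs above.

- A completed pass through the blocks minimizes one explicit function. This fact gives the decrease, the subgradient bound, and the value and criticality of cluster points, without calculus rules.
- We sum the residuals over the *visits* to a KŁ neighborhood and allow the sequence to leave and return. A finite cover then gives summability. Compactness enters as it does in [2, Lemma 6], but it is applied to the series. No common desingularizing function is built, and the structure of the cluster set is not needed.

(2) For the unmodified algorithm and every $\beta_{\max}<1$, we prove $\sum_k\sqrt{J(x^k)-J(x^{k+1})}<\infty$ and the rates for the objective values (Theorems 4.3 and 4.6). Its iterates converge below an explicit momentum threshold (Corollary 4.5).

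(3) We show that a correction is necessary (Theorem A.1). We know of no earlier counterexample to the theorem of [1].

## 2 Symbol definitions and preliminaries

### 2.1 Symbol definitions

All norms are Euclidean. Table 1 lists the recurring symbols.

**Table 1: Notation**

| Notation | Definition |
|---|---|
| $\nabla_jH$ | gradient of $H$ with respect to block $j$ |
| $s_k$ | $\lVert x^{k+1}-x^k\rVert$ |
| $\delta_k$ | $\sqrt{J(x^k)-J(x^{k+1})}$ |
| $J^*$ | $\lim_k J(x^k)$ |
| $r_k$ | $J(x^k)-J^*$, so that $\delta_k^2=r_k-r_{k+1}$ |
| $K$ | $\{x: J(x)\le J(x^1)\}$ |

### 2.2 Preliminaries for nonconvex analysis

**Definition 2.1** ([12]). Let $J(u)$ be finite. A vector $g$ is a Fréchet subgradient of $J$ at $u$ if
$$J(w)\ge J(u)+\langle g,w-u\rangle+o(\|w-u\|)\quad\text{as } w\to u.$$
The limiting subdifferential $\partial J(u)$ consists of the limits of Fréchet subgradients at points $u^n\to u$ with $J(u^n)\to J(u)$. In particular, it contains the Fréchet subgradients at $u$. The point $u$ is *critical* if $0\in\partial J(u)$.

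**Definition 2.2.** We call $J$ a *KŁ function* if, for every $\bar u$ with $\partial J(\bar u)\neq\emptyset$, there are an open set $U\ni\bar u$, a number $\eta>0$ and a continuous concave function $\phi:[0,\eta)\to[0,\infty)$ with the following properties. We have $\phi(0)=0$, the function $\phi$ is $C^1$ with $\phi'>0$ on $(0,\eta)$, and

$$
\phi'\big(J(u)-J(\bar u)\big)\,\|g\|\ge1
$$

whenever $u\in U$, $0<J(u)-J(\bar u)<\eta$ and $g\in\partial J(u)$.

**Proposition 2.1** (descent lemma). If $\nabla f$ is $L$-Lipschitz, then

$$
|f(w)-f(v)-\langle\nabla f(v),w-v\rangle|\le \tfrac L2\|w-v\|^2 .
$$

This follows by integrating $\nabla f$ along the segment from $v$ to $w$. The next lemma is also standard.

**Lemma 2.1.** Let $a_k,e_k\ge0$ and $0\le q<1$. If $a_{k+1}\le qa_k+e_k$ for all $k\ge1$ and $\sum e_k<\infty$, then $\sum a_k<\infty$.

*Proof.* Every partial sum $S=a_1+\dots+a_n$ satisfies $S\le a_1+qS+\sum e_k$. ∎

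**Assumption 1.**

(i) $H$ is differentiable and $\nabla H$ is $L$-Lipschitz.

(ii) Each $F_i:\mathbb R^{d_i}\to(-\infty,\infty]$ is proper and lower semicontinuous.

(iii) $J$ is a coercive KŁ function and is bounded below.

These are the hypotheses of [1], and they hold throughout. They make $K$ compact.

## 3 The ABPL⁺ framework

A *sweep* from a point $v$ updates every block once, in any order, and returns a point $u$. When block $j$ is reached, let $\xi^j$ be the current point. It agrees with $u$ in the blocks already updated and with $v$ in the others. Put $p_j=\nabla_jH(\xi^j)$ and choose

$$
u_j\in\operatorname*{arg\,min}_{w_j}\Big\{F_j(w_j)+\langle p_j,w_j-v_j\rangle+\frac1{2\sigma_j}\|w_j-v_j\|^2\Big\}.\tag{3}
$$

As in [1], a run of the algorithm presupposes that these minima are attained.

Let $L_j$ be a Lipschitz constant of $\nabla_jH$ in block $j$, with the other blocks fixed at $\xi^j$. The order and the numbers $L_j,\sigma_j$ may change from sweep to sweep, subject to

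$$
\sigma_j\ge\sigma_0,\qquad \frac1{\sigma_j}-L_j\ge2\rho\tag{4}
$$

for fixed $\sigma_0,\rho>0$. The algorithm in [1] specifies only $0<\sigma_j<1/L_j$. Its analysis uses the uniformity in (4) when it treats its $\rho$ and $\rho_b$ as positive constants.

**Algorithm 1: ABPL⁺ [1].** Choose $x^1=x^0$ with $J(x^1)<\infty$, $t>1$ and $0\le\beta_1\le\beta_{\max}<1$. For $k=1,2,\dots$:

1. Set $y^k=x^k+\beta_k(x^k-x^{k-1})$, and sweep from $y^k$ to obtain $\hat x^k$.
2. If $J(y^k)\le J(x^k)$, set $x^{k+1}=\hat x^k$ (an *ordinary step*).
3. Otherwise, sweep from $x^k$ to obtain $z^k$.
   - (a) If $J(\hat x^k)<J(z^k)$, set $x^{k+1}=\hat x^k$ (a *rescued step*).
   - (b) If not, set $x^{k+1}=z^k$ (a *restart*).
4. After a restart, set $\beta_{k+1}=\beta_k/t$. Otherwise set $\beta_{k+1}=\min(\beta_{\max},t\beta_k)$.

A rescued step may travel far for an arbitrarily small gain. To prevent this, fix any $q\in[0,1)$ and $M>0$. The *safeguarded* algorithm takes branch 3(a) only if, in addition,

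$$
\|\hat x^k-x^k\|\le q\|x^k-x^{k-1}\|+M\sqrt{J(x^k)-J(\hat x^k)},\tag{S}
$$

and takes branch 3(b) otherwise.

*Remark 1.* (i) Test (S) needs no further evaluation of $J$, a gradient or a proximal map. It imposes no relation between $\beta_{\max}$ and the step sizes.

(ii) The theorems below use the momentum only through $\|y^k-x^k\|\le\beta_{\max}s_{k-1}$. They therefore cover blockwise momentum parameters and any update rule with values in $[0,\beta_{\max}]$. They hold for every realization of a random block order.

## 4 Convergence analysis

We follow the three steps of Property 1.1. Unless stated otherwise, the results hold both with and without the safeguard.

### 4.1 Sufficient decrease of the objective function

Consider a completed sweep from $v$ to $u$. Put $p=(p_1,\dots,p_N)$, and let $D$ be the linear map that multiplies block $j$ by $1/\sigma_j$. By (3), $u$ minimizes the separable function

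$$
Q(w)=F(w)+\langle p,w-v\rangle+\tfrac12\langle D(w-v),w-v\rangle .
$$

In particular, $F(u)<\infty$. By Proposition 2.1 and (4), updating block $j$ increases $H$ by at most
$$\langle p_j,u_j-v_j\rangle+\Big(\frac1{2\sigma_j}-\rho\Big)\|u_j-v_j\|^2.$$
Summing over the blocks and adding $F(u)$ gives

$$
J(u)+\rho\|u-v\|^2\le H(v)+Q(u)\le H(v)+Q(w)\qquad\text{for all }w.\tag{5}
$$

We single out one sweep in each iteration:

$$
(v^k,u^k)=\begin{cases}(y^k,\hat x^k)&\text{at an ordinary step},\\ (x^k,z^k)&\text{otherwise}.\end{cases}
$$

Thus $u^k=x^{k+1}$ except at rescued steps.

**Theorem 4.1.** For every $k$,

$$
J(x^{k+1})\le J(u^k)\le J(x^k)-\rho\|u^k-v^k\|^2.\tag{6}
$$

Consequently $x^k,u^k\in K$, the values $J(x^k)$ and $J(u^k)$ have a common finite limit $J^*$, and $\|u^k-v^k\|\le\delta_k/\sqrt\rho\to0$.

*Proof.* In every branch, $J(x^{k+1})\le J(u^k)$ and $J(v^k)\le J(x^k)$. Take $w=v=v^k$ in (5), and note that $H(v)+Q(v)=J(v)$. This gives (6). The rest follows because $J$ is bounded below. ∎

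### 4.2 Subgradient bound

Put $\ell=L\sqrt N$, $c=\frac12(L+1/\sigma_0)$ and $b=(\ell+1/\sigma_0)/\sqrt\rho$. The next estimate is a proximal subgradient inequality in the sense of [12]. Its constant $c$ does not depend on $k$, so we can pass to the limit in it directly.

**Theorem 4.2.** There are vectors $g^k$ with $\|g^k\|\le b\delta_k$ such that

$$
J(w)\ge J(u^k)+\langle g^k,w-u^k\rangle-c\|w-u^k\|^2\qquad\text{for all }w.\tag{7}
$$

In particular, $g^k\in\partial J(u^k)$. Every cluster point $\bar u$ of $(u^k)$ is critical and satisfies $J(\bar u)=J^*$.

*Proof.* Drop the index $k$. The inequality $Q(w)\ge Q(u)$ and Proposition 2.1 give, respectively,

$$
\begin{aligned}
F(w)&\ge F(u)-\langle p+D(u-v),w-u\rangle-\tfrac1{2\sigma_0}\|w-u\|^2,\\
H(w)&\ge H(u)+\langle\nabla H(u),w-u\rangle-\tfrac L2\|w-u\|^2 .
\end{aligned}
$$

Their sum is (7), with $g=\nabla H(u)-p-D(u-v)$. Each $\xi^j$ is within $\|u-v\|$ of $u$, so $\|\nabla H(u)-p\|\le\ell\|u-v\|$. Hence $\|g\|\le(\ell+1/\sigma_0)\|u-v\|\le b\delta_k$.

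Along a subsequence with $u^k\to\bar u$, inequality (7) tends to

$$
J(w)\ge J^*-c\|w-\bar u\|^2\qquad\text{for all }w.
$$

Taking $w=\bar u$ gives $J(\bar u)\ge J^*$, and lower semicontinuity gives $J(\bar u)\le J^*$. The last display then shows that $0$ is a Fréchet subgradient at $\bar u$. ∎

### 4.3 Global convergence under the KŁ property

**Theorem 4.3.** $\sum_k\delta_k<\infty$.

*Proof.* Put $e_k=\max(2\delta_{k+1}-\delta_k,0)$. Since $\delta_{k+1}\le\frac12\delta_k+\frac12e_k$, Lemma 2.1 reduces the claim to $\sum e_k<\infty$. All $u^k$ lie in the compact set $K$. By taking a finite subcover, it suffices to find, for each $\bar u\in K$, an open set $U\ni\bar u$ with

$$
\sum_{k:\,u^k\in U}e_k<\infty .\tag{8}
$$

If $\bar u$ is not a cluster point of $(u^k)$, take a neighborhood that is visited only finitely often.

Otherwise, $\bar u$ is critical and $J(\bar u)=J^*$. Take $U,\eta,\phi$ from Definition 2.2, and choose $k_0$ with $r_{k_0}<\eta$. By (6), $r_{k+1}\le J(u^k)-J^*\le r_k$. Since $\phi'$ is nonincreasing, the KŁ inequality for $g^k$ gives

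$$
1\le b\,\phi'(r_{k+1})\,\delta_k\qquad\text{if }k\ge k_0,\ u^k\in U\text{ and }r_{k+1}>0.\tag{9}
$$

Consider a nonzero term $e_k$ of (8) with $k\ge k_0$. Then $r_{k+1}\ge\delta_{k+1}^2>0$, so (9) applies. Moreover,

$$
e_k\delta_k=2\delta_{k+1}\delta_k-\delta_k^2\le\delta_{k+1}^2=r_{k+1}-r_{k+2}.
$$

Multiplying (9) by $e_k$ and using concavity, we obtain

$$
e_k\le b\,\phi'(r_{k+1})(r_{k+1}-r_{k+2})\le b\big[\phi(r_{k+1})-\phi(r_{k+2})\big].
$$

The brackets are nonnegative for every $k\ge k_0$, whether or not $u^k\in U$. Their sum is at most $\phi(r_{k_0+1})$, which proves (8). ∎

**Theorem 4.4** (global convergence). Let $\beta_{\max}<1$. Suppose that, for some $q\in[0,1)$ and $M>0$, every rescued step satisfies (S). Then

$$
\sum_k\|x^{k+1}-x^k\|<\infty,
$$

and $x^k$ converges to a critical point $x^*$ of $J$ with $J(x^*)=J^*$.

*Proof.* For every $k$,

$$
\|u^k-x^k\|\le\|v^k-x^k\|+\|u^k-v^k\|\le\beta_{\max}s_{k-1}+\delta_k/\sqrt\rho.\tag{10}
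$$

The left side equals $s_k$ unless the step is rescued, and in that case (S) applies. So every step satisfies

$$
s_k\le\max(q,\beta_{\max})\,s_{k-1}+\max(M,\rho^{-1/2})\,\delta_k .
$$

Theorem 4.3 and Lemma 2.1 give $\sum s_k<\infty$, so $x^k$ has a limit $x^*$. By (10), $u^k\to x^*$ as well. Theorem 4.2 completes the proof. ∎

**Corollary 4.5.** The conclusion of Theorem 4.4 holds in each of the following cases.

(i) The algorithm is safeguarded, and $\beta_{\max}<1$ is arbitrary.

(ii) The algorithm is unmodified, $\beta_{\max}<1$ is arbitrary, and the rescued steps satisfy (2) with a common $\rho'>0$. In (2), $y^k$ may be replaced by $x^k$.

(iii) The algorithm is unmodified and $(1+\kappa)\beta_{\max}<1$, where $\kappa=\ell/\rho+\sqrt{c/\rho}$.

*Proof.* Case (i) holds by construction. In case (ii), the triangle inequality gives $s_k\le\beta_{\max}s_{k-1}+\delta_k/\sqrt{\rho'}$, which is (S).

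For (iii), consider a rescued step. Apply (5) with $v=y^k$, $u=x^{k+1}$ and $w=x^k$, and put $A=\|u-v\|$ and $E=\|w-v\|$. Each $\xi^j$ is within $A$ of $v$, so $\|p-\nabla H(v)\|\le\ell A$. Proposition 2.1 then gives $H(v)+Q(w)\le J(w)+\ell AE+cE^2$. Therefore

$$
\rho A^2\le\ell AE+cE^2+\delta_k^2 .
$$

For $a,a'\ge0$, the inequality $A^2\le aA+a'$ implies $A\le a+\sqrt{a'}$. Thus $A\le\kappa E+\delta_k/\sqrt\rho$, and

$$
s_k\le A+E\le(1+\kappa)\beta_{\max}s_{k-1}+\delta_k/\sqrt\rho .
$$

This is (S). ∎

*Remark 2.* (i) Case (ii) covers every run on which the decrease inequality used in [1] is valid.

(ii) For a common step size $\sigma<1/L$, we may take $\sigma_0=\sigma$ and $\rho=\frac12(1/\sigma-L)$. Then $\kappa\to1$ as $\sigma\to0$. The unmodified algorithm therefore converges for every $\beta_{\max}<1/2$ once $\sigma$ is small enough. By Theorem A.1, the number $1/2$ cannot be increased.

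The rates for the objective values need no safeguard. We derive them from the usual recursion, as in [7, 8].

**Theorem 4.6** (convergence rate). Suppose the KŁ property holds with $\phi(s)=\frac C\theta s^\theta$, where $C>0$ and $\theta\in(0,1]$. Put $\Lambda=b^2C^2$. There is an index $k_1$ such that the following hold for all $k>k_1$.

(i) If $\theta=1$, then $r_k=0$ and the computed point $u^k$ is critical.

(ii) If $\frac12\le\theta<1$, then $r_k\le\big(\frac{\Lambda}{1+\Lambda}\big)^{k-k_1}$.

(iii) If $0<\theta<\frac12$ and $\nu=1-2\theta$, then $r_k\le\big[(1-(1+1/\Lambda)^{-\nu})(k-k_1)\big]^{-1/\nu}$.

*Proof.* In the finite subcover used for Theorem 4.3, each set is either a KŁ neighborhood or is visited finitely often. By (9), there is therefore an index $k_1$ with $r_{k_1}\le1$ such that

$$
r_{k+1}^{2-2\theta}\le\Lambda(r_k-r_{k+1})\qquad\text{if }k\ge k_1\text{ and }r_{k+1}>0.\tag{11}
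$$

(i) The left side of (11) equals $1$ and the right side tends to $0$, so $r_k=0$ eventually. Then $\delta_k=0$, and hence $g^k=0$. Increase $k_1$ if necessary.

(ii) Here $r_{k+1}\le r_{k+1}^{2-2\theta}$, so $(1+\Lambda)r_{k+1}\le\Lambda r_k$.

(iii) The function $\psi(\tau)=1-(1+\tau/\Lambda)^{-\nu}$ is concave and vanishes at $0$. If $r_{k+1}>0$, put $\tau=r_{k+1}^\nu\le1$. Then (11) reads $r_k\ge r_{k+1}(1+\tau/\Lambda)$, so

$$
r_{k+1}^{-\nu}-r_k^{-\nu}\ge\psi(\tau)/\tau\ge\psi(1).
$$

Summing from $k_1$ gives the bound while $r_k>0$. The bound is trivial once $r_k=0$. ∎

## 5 Conclusion

The convergence theorem of [1] fails as printed because its second comparison does not control the length of the accepted step. With test (S), the theorem holds for the same functions, momentum range and block orders. Its proof consists of the sweep inequalities (5) and (7), the local sum (8), and two applications of Lemma 2.1.

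Without the test, the rates for the objective values remain valid, and the iterates converge below the threshold in Corollary 4.5(iii). We have not determined the exact threshold for a given positive step size.

## Appendix A: Failure of the comparison step

We use one published fact: every proper lower semicontinuous semialgebraic function is a KŁ function ([13]; see also [2, Theorem 3]).

In the example, extrapolation gains a little in one coordinate at every step. That gain wins the comparison, while the other two coordinates travel around a polygon.

**Theorem A.1.** Let $\frac12<\beta_1\le\beta_{\max}<1$, $t>1$ and $\gamma\in(0,1)$. There are a problem on $\mathbb R^3$ satisfying Assumption 1 and a starting point such that unmodified ABPL⁺, with step size $\gamma/L$, satisfies

$$
\inf_{k\ge2}\|x^{k+1}-x^k\|>0 .
$$

Every proximal subproblem along this run has a unique solution.

*Proof.* **The problem.** Choose an integer $m\ge7$ such that $\alpha=2\pi/m$ satisfies $2\beta_1\cos\alpha>1$. Put $\omega=e^{i\alpha}$ and $P=\{1,\omega,\dots,\omega^{m-1}\}$.

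Let $\mu=\sqrt{\beta_{\max}}$. Since $\mu<1-\mu+\mu^2<1$, we can choose $\lambda\in[1-\gamma,1)$ with

$$
\lambda(1-\mu+\mu^2)\ge\mu.\tag{12}
$$

In particular, $\lambda\ge\mu$. Take a single block $x=(\zeta,h)\in\mathbb C\times\mathbb R$, and set

$$
H(\zeta,h)=\frac\gamma2|\zeta|^2+\frac{1-\lambda}2h^2,\qquad
F(\zeta,h)=\begin{cases}0,&\zeta\in P,\\13,&\zeta\notin P.\end{cases}
$$

The function $F$ is lower semicontinuous, and $J$ is nonnegative, coercive and semialgebraic. So Assumption 1 holds with $L=\gamma$, and the step size is $1$.

**The sweep.** A sweep from $(\zeta,h)$ minimizes $F(w)+\frac12\|w-((1-\gamma)\zeta,\lambda h)\|^2$. Suppose that $0<|\zeta|\le4$. Every point of $P$ is within $5$ of $(1-\gamma)\zeta$, and $25/2<13$. Hence every minimizer has its first component in $P$, at a vertex closest in angle to $\zeta$. Thus

$$
|\arg(\zeta\omega^{-n})|<\alpha/2\quad\Longrightarrow\quad\text{the unique output is }(\omega^n,\lambda h).\tag{13}
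$$

**The first step.** Write $x^k=(\zeta_k,h_k)$, and let $\beta_2=\min(\beta_{\max},t\beta_1)$. Start from

$$
\zeta_0=\zeta_1=\frac{1+\beta_2-\omega/2}{\beta_2},\qquad h_0=h_1=1 .
$$

Then $|\zeta_1|<4$, $\operatorname{Re}\zeta_1>0$, and

$$
\tan|\arg\zeta_1|=\frac{\sin\alpha}{2+2\beta_2-\cos\alpha}<\frac{\sin\alpha}{1+\cos\alpha}=\tan\frac\alpha2 .
$$

The first step is ordinary because $y^1=x^1$. So the next momentum parameter is indeed $\beta_2$, and (13) gives $x^2=(1,\lambda)$.

**The later steps.** We prove by induction that, for $k\ge2$,

$$
\zeta_k=\omega^{k-2},\qquad 0<\mu h_{k-1}\le h_k<h_{k-1}\le1,\qquad \beta_1\le\beta_k\le\mu^2.\tag{14}
$$

This holds for $k=2$. Assume it holds up to $k$, and write $y^k=(\tilde\zeta,\tilde h)$.

If $k=2$, then $\tilde\zeta=\omega/2$. If $k\ge3$, then $\tilde\zeta=\omega^{k-2}a$ with $a=1+\beta_k-\beta_k\omega^{-1}$. Here $1<\operatorname{Re}a\le|a|\le3$ and

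$$
\tan\arg a=\frac{\sin\alpha}{1/\beta_k+1-\cos\alpha}.
$$

Since $1<1/\beta_k<2\cos\alpha$, the denominator lies strictly between $\cos\alpha$ and $1+\cos\alpha$. Hence $\alpha/2<\arg a<\alpha$.

In both cases $\tilde\zeta\notin P$, so $J(y^k)\ge13>J(x^k)$ and the algorithm enters branch 3. By (13), the two candidates are

$$
\hat x^k=(\omega^{k-1},\lambda\tilde h),\qquad z^k=(\omega^{k-2},\lambda h_k).
$$

By (14),

$$
h_k>\tilde h=h_k-\beta_k(h_{k-1}-h_k)\ge(1-\mu+\mu^2)h_k>0 .
$$

Therefore $J(\hat x^k)<J(z^k)$, and the step is rescued. It follows that $\zeta_{k+1}=\omega^{k-1}$ and $\beta_k\le\beta_{k+1}\le\mu^2$. By (12), $\mu h_k\le h_{k+1}<h_k$. This proves (14).

Consequently $\|x^{k+1}-x^k\|\ge|\omega-1|$ for all $k\ge2$. ∎

*Remark 3.* (i) The theorem covers the parameters $t=1.1$, $\beta_1=0.6$, $\beta_{\max}=0.9999$ and $\sigma=1/(1.5L)$ of the matrix experiments in [1], with $m=12$. It makes no claim about the factorization problems tested there.

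(ii) The error in [1] occurs in the proof of its Theorem 4.1.1. There, the margins $J(z^k)-J(\hat x^k)$ of the rescued steps are used to produce a constant independent of $k$. These margins are at most $\delta_k^2$, so their infimum is zero whenever infinitely many steps are rescued.
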